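# On Sharp Tracking Bounds for the Inexact Running Krasnosel'skiĭ-Mann Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Krasnosel'skiĭ-Mann method applied to non-expansive maps that change at every step and are evaluated with errors. A theorem of Dall'Anese, Simonetto, and Bernstein bounds the average squared fixed-point residual in the Euclidean norm, in terms of the errors and the motion of the fixed points. The best first-order constant in that theorem is determined here. Bounds are then established for every iterate and for every norm, with no restriction on the motion of the fixed points. If the errors are at most $e$ and consecutive maps differ by at most $\delta$, the residual is eventually $O(e^{1/2}+\delta^{1/3})$. Both exponents are optimal for the method. For each relaxation parameter, the exact leading term of the worst-case residual is obtained, both in Euclidean spaces and over all norms. The latter result allows any concave modulus of continuity in time, and its worst case occurs for maps with a common fixed point.

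## I. Introduction and Problem Formulation

Gradient methods, splitting methods, and relaxed value iteration are all instances of the Krasnosel'skiĭ-Mann (KM) iteration $x_{t+1}=(1-\alpha)x_t+\alpha\mathsf T(x_t)$, where $\alpha\in(0,1)$ and $\mathsf T$ is non-expansive, that is, $1$-Lipschitz [3]. The case of a static and exactly known map is well understood. On a convex set of diameter $D$ in any normed space, the fixed-point residual after $n$ steps is at most $D/\sqrt{\pi\alpha(1-\alpha)n}$ [4], [5], and the constant $1/\sqrt\pi$ is optimal [6].

In online optimization and control, the map depends on streaming data and is often measured rather than computed. To model this, let $\mathcal D$ be a closed convex subset of a normed space $(\mathbb R^m,\|\cdot\|)$, let $\mathsf T_t:\mathcal D\to\mathcal D$ be non-expansive, and let $\hat{\mathsf T}_t:\mathcal D\to\mathcal D$ approximate $\mathsf T_t$. The *inexact running KM method* is

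$$x_{t+1}=(1-\alpha_t)x_t+\alpha_t\hat{\mathsf T}_t(x_t),\qquad \alpha_t\in(0,1). \tag{1}$$

Write $g_t:=x_t-\mathsf T_t(x_t)$ for the residual, and set $\beta_t:=\alpha_t(1-\alpha_t)$. Building on [2], Dall'Anese, Simonetto, and Bernstein [1, Th. 1] proved that, for the Euclidean norm,

$$\sum_{t=1}^T\beta_t\|g_t\|^2\le\|x_1-x_1^\star\|^2+\sum_{t=1}^T\big[\alpha_te_t(4M+\alpha_te_t)+\sigma_t(4M+\sigma_t)\big]. \tag{2}$$

Here $e_t$ bounds the error, $\sigma_t$ bounds the displacement of a fixed point $x_t^\star$, and $M$ bounds the averaged maps uniformly in time.

The bound (2) controls only an average, and its proof needs an inner product. It is also uninformative when the fixed points jump persistently, which arbitrarily small changes of a non-expansive map can cause. This paper first finds the optimal constants in (2) (Theorems 1 and 3). It then addresses the three limitations through the distance $\delta_t$ between consecutive maps. For constant parameters and the Euclidean norm, the worst-case value of $\limsup_t\|g_t\|$ is, to first order, the positive root of

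$$\alpha(1-\alpha)\,r^3=2M\alpha e\,r+2M^2\delta \tag{3}$$

(Theorems 2 and 3). For general norms, Theorem 4 gives a finite-time bound and Theorem 5 gives the exact first-order worst case.

Among related works, [8] extends bounds of the type (2) to random errors and random coordinate updates. Tracking lower bounds under strong convexity or strong monotonicity appear in [9], [10], and average equilibrium gaps in time-varying games are bounded in [11]. The recent last-iterate results [12], [13] concern a static map with stochastic errors. The closest work is that of Bravo, Cominetti, and Pavez-Signé [7], who treat a static map with errors in any norm. Freezing the map over a window and counting its drift as an error, their theorem gives the order $e^{1/2}+\delta^{1/4}$. To our knowledge, this was the best available order for individual iterates in general norms.

Several tools are borrowed. The analysis of KM iterates through random walks originates in [4], [5]. Nested transport plans, and their realization by maps in the maximum norm, are due to [6], [14]. The telescoping of $\|x_t^\star\|^2$ in Theorem 1 refines a step of [15]. Planar rotations are a standard source of lower bounds; see, e.g., [16].

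## II. Inexact Running Algorithm

Let $\mathsf F_t:=(1-\alpha_t)\mathsf I+\alpha_t\mathsf T_t$ and $\hat{\mathsf F}_t:=(1-\alpha_t)\mathsf I+\alpha_t\hat{\mathsf T}_t$. The following assumptions, taken from [1], hold throughout.

**Assumption 1 (Bounded errors).** $\|\hat{\mathsf T}_t(x)-\mathsf T_t(x)\|\le e_t$ for all $x\in\mathcal D$.

**Assumption 2 (Bounded maps).** There is $M>0$ such that $\|\mathsf F_t(x)\|\le M$ and $\|\hat{\mathsf F}_t(x)\|\le M$ for all $t$ and all $x\in\mathcal D$.

Discarding the first step if necessary, we take all iterates to lie in the compact convex set $\mathcal D_M:=\{x\in\mathcal D:\|x\|\le M\}$. By Brouwer's theorem, $\mathsf F_t$, and hence $\mathsf T_t$, has a fixed point $x_t^\star\in\mathcal D_M$. For any selection of fixed points, define

$$\sigma_t:=\|x_{t+1}^\star-x_t^\star\|,\qquad \delta_t:=\max_{x\in\mathcal D_M}\|\mathsf T_{t+1}(x)-\mathsf T_t(x)\|. \tag{4}$$

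Both quantities are finite without further assumptions.

The term *uniform setting* refers to $\alpha_t=\alpha$, $e_t\le e$, $\sigma_t\le\sigma$, and $\delta_t\le\delta$, where $\sigma$ or $\delta$ may be $+\infty$. In this setting, let $q:=1-\alpha$ and $\beta:=\alpha q$. Asymptotic notation is for fixed $\alpha$ and $M$. Finally, let $y_t:=\hat{\mathsf T}_t(x_t)$ and $\varepsilon_t:=y_t-\mathsf T_t(x_t)$.

## III. Convergence

Two cases are treated in turn:

*i)* the norm is Euclidean; and,

*ii)* the norm is arbitrary.

### A. Euclidean norm

The first result involves only the quantities that appear in (2).

**Theorem 1.** *For the Euclidean norm, the iterates of (1) satisfy*

$$\sum_{t=1}^T\beta_t\|g_t\|^2\le\|x_1-x_1^\star\|^2+\|x_T^\star\|^2-\|x_1^\star\|^2+\sum_{t=1}^T(4M\alpha_te_t+2M\sigma_t). \tag{5}$$

*In the uniform setting,*

$$\frac1T\sum_{t=1}^T\|g_t\|^2\le\frac{\|x_1-x_1^\star\|^2+2M^2}{\beta T}+r_\sigma^2, \tag{6}$$

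*where*

$$r_\sigma^2:=\frac{2M}{\beta}\max_{0\le c\le1}\Big\{\alpha e\sqrt{2+2c}+\sigma\sqrt{1-c^2}\Big\}. \tag{7}$$

*Proof.* See Appendix A.

Since $\|x_T^\star\|^2-\|x_1^\star\|^2\le\min\{M^2,\,2M\sum_{t\le T}\sigma_t\}$, the bound (5) implies (2) and halves the long-run coefficient of the path length. The next result applies to each iterate and does not involve $\sigma$. Let $r_\delta$ be the largest real root of (3).

**Theorem 2.** *Consider the uniform setting with the Euclidean norm. For every $r\in(0,M/2]$ with $r\ge r_\delta$, and every $t\ge1$,*

$$\|g_t\|\le r+\frac{2r^2}{M}+\Big(1-\frac{\beta r^2}{2M^2}\Big)^{t-1}\|g_1\|. \tag{8}$$

*Proof.* See Appendix B.

For small $r_\delta>0$, the residual therefore approaches a ball of radius $(1+o(1))r_\delta$ at a linear rate, and

$$r_\delta\le\sqrt{2Me/q}+(2M^2\delta/\beta)^{1/3}.$$

Neither $r_\sigma$ nor $r_\delta$ can be improved to first order.

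**Theorem 3.** *Consider the uniform setting with the Euclidean norm.*

*(i) As $r_\sigma\to0$, there are instances in $\mathbb R^3$ with $e_t\le e$, $\sigma_t\le\sigma$, and $\inf_t\|g_t\|\ge(1-o(1))r_\sigma$.*

*(ii) Let $r_0:=\min\{r_\delta,\sqrt{2M(\alpha e+\sigma)/\beta}\}$. As $r_0\to0$, there are instances in $\mathbb R^2$ with $e_t\le e$, $\sigma_t\le\sigma$, $\delta_t\le\delta$, and $\inf_t\|g_t\|\ge(1-o(1))r_0$.*

*Proof.* See Appendix C.

Part (i) shows that any further first-order improvement of (2) needs information beyond $e$ and $\sigma$. Part (ii) with $\sigma=+\infty$ matches Theorem 2.

When all three parameters are prescribed, either of $r_\sigma$ and $r_\delta$ may be the smaller one. To first order, the worst-case limiting root-mean-square residual lies between $r_0$ and $\min\{r_\sigma,r_\delta\}$. These two numbers coincide if $e=0$, and their ratio never exceeds $\sqrt2$. The exact value within this range is left open.

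**Remark 1.** The quantities $e_t$ and $\sigma_t$ alone cannot control individual iterates. On $[-M,M]$, let $\mathsf T_t=\mathsf I$, except that $\mathsf T_{2^j}\equiv(-1)^jM$, and take $\alpha_t=\alpha$ and $e_t=0$. Linear interpolation gives fixed points with $\sigma_t\to0$, yet $\|g_t\|\ge2\alpha M$ infinitely often. In particular, the convergence stated in [1, Cor. 2] should be read as convergence of averages.

**Remark 2.** The proof of Theorem 2 uses Assumption 2 only through $\|x_t\|\le M$. If $\mathcal D=\mathbb R^m$, it thus applies to the sequence $x_t-x_t^\star$ and the recentered maps $\mathsf T_t(\cdot+x_t^\star)-x_t^\star$, with $(M,e)$ replaced by $(2M,e+\sigma/\alpha)$. When the recentered maps do not depend on $t$, equation (3) becomes $\beta r^2=4M(\alpha e+\sigma)$. For rigidly translating maps, the first-order level in (2) then holds asymptotically for each iterate.

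### B. Arbitrary norms

Define $\tau_{s,t}:=\sum_{i=s}^{t-1}\beta_i$ and $\psi(z):=\min\{1,1/\sqrt{\pi z}\}$, with $\psi(0)=1$.

**Theorem 4.** *For any norm and all $1\le s\le t$,*

$$\|g_t\|\le4M\psi(\tau_{s,t})+2\sum_{i=s}^{t-1}\alpha_ie_i\,\psi(\tau_{i+1,t})+2e_t+\sum_{i=s}^{t-1}\delta_i. \tag{9}$$

*Proof.* See Appendix D.

The first three terms form the static bound of [7]. The new fact is that the drift costs only its total variation over the window. Taking $s=t-n$ and using $\sum_{j=0}^{n-1}\psi(\beta j)\le1+2\sqrt{n/(\pi\beta)}$ gives the following.

**Corollary 1.** *In the uniform setting, for any norm and $1\le n<t$,*

$$\|g_t\|\le\frac{4M+4\alpha en}{\sqrt{\pi\beta n}}+n\delta+4e.$$

*If $e,\delta\le M$ are not both zero, then $n=\lceil\min\{M/e,(M/\delta)^{2/3}\}\rceil$ gives $\|g_t\|=O(e^{1/2}+\delta^{1/3})$ for all $t>n$.*

Freezing the map and applying [7] would instead produce a term of order $n^{3/2}\delta$, which leads to the exponent $1/4$.

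The exact worst case can be found for a more general model of drift. Let $\Delta:[0,\infty)\to[0,\infty)$ be continuous, concave, and non-decreasing, with $\Delta(0)=0$. Suppose that

$$\|\mathsf T_s(x)-\mathsf T_t(x)\|\le\Delta(|s-t|)\qquad\text{for all } s,t \text{ and all } x\in\mathcal D_M. \tag{10}$$

The condition $\delta_t\le\delta$ corresponds to $\Delta(u)=\delta u$. Put $\omega:=2e+\Delta$, assume $\omega(1)>0$, and let

$$v:=\frac{2q(1+q)}{\alpha^2}-2\sum_{i,j\ge1}(q^i+q^j-1)_+ . \tag{11}$$

The sum has finitely many nonzero terms and vanishes for $\alpha\ge1/2$. Appendix E identifies $v$ as a positive variance. Define $N>0$ and $r_\omega$ by

$$\int_0^Nu\,\omega(u)\,du=Mv,\qquad r_\omega:=\frac{2}{\alpha v}\int_0^N\omega(u)\,du. \tag{12}$$

**Theorem 5.** *Let $\alpha_t=\alpha$. The following statements hold as $\omega(1)\to0$, uniformly in $e$, $\Delta$, the dimension, and the norm.*

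*(i) Every instance with $e_t\le e$ and (10) satisfies $\limsup_t\|g_t\|\le(1+o(1))r_\omega$.*

*(ii) For some $m$, there is such an instance in $(\mathbb R^m,\|\cdot\|_\infty)$ with $\mathsf T_t(0)=0$ for all $t$ and $\inf_t\|g_t\|\ge(1-o(1))r_\omega$.*

*Proof.* See Appendix E.

For $\Delta(u)=\delta u$, the definition (12) is equivalent to

$$r_\omega=\frac1\alpha\min_{n>0}\Big\{\frac{2M}{n}+\frac{2en}{v}+\frac{\delta n^2}{3v}\Big\},$$

with the minimum attained at $n=N$. This equals $\alpha^{-1}(9M^2\delta/v)^{1/3}$ when $e=0$, and $4\alpha^{-1}\sqrt{Me/v}$ when $\delta=0$. For exact maps with Hölder drift $\Delta(u)=\delta u^H$, $0<H\le1$, one obtains

$$r_\omega=\frac{2(2+H)M}{(1+H)\alpha}\Big(\frac{\delta}{(2+H)vM}\Big)^{1/(2+H)}.$$

**Remark 3.** The instances in Theorem 5(ii) have $\sigma=0$. Over general norms, a bound on the motion of the fixed points therefore has no first-order effect on the worst case. Taking $e=0$ shows that (2) fails for general norms, whatever constants are used. The lower bounds in Theorems 3 and 5 concern the iteration (1); no claim is made about other algorithms.

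## IV. Examples of Applications

### A. Forward-backward splitting without strong convexity

Consider the problem $\min_{x\in\mathcal X}f_t(x)+\varphi(x)$. Here $\mathcal X$ is a nonempty compact convex subset of the Euclidean ball of radius $M$, the functions $f_t,\varphi:\mathbb R^m\to\mathbb R$ are convex, and $\nabla f_t$ is $K$-Lipschitz. For $\nu\in(0,2/K)$, let

$$\mathsf F_t(x):=\arg\min_{z\in\mathcal X}\Big\{\varphi(z)+\frac1{2\nu}\|z-x+\nu\nabla f_t(x)\|^2\Big\}.$$

The choice $\varphi=0$ gives the projected gradient method.

**Proposition 1.** *Suppose that the running method uses gradients with errors at most $e_{\rm g}$, and that $\|\nabla f_{t+1}(x)-\nabla f_t(x)\|\le d_{\rm g}$ whenever $\|x\|\le M$. Let $\varrho$ be the largest real root of*

$$(1-\nu K/2)\,\varrho^3=2\nu M(e_{\rm g}\varrho+Md_{\rm g}).$$

*If $0<\varrho\le M/4$, then $\limsup_t\|x_t-\mathsf F_t(x_t)\|\le\varrho+4\varrho^2/M$.*

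*Proof.* On $\mathcal D=\mathbb R^m$, the map $\mathsf F_t$ is $\alpha$-averaged with $\alpha=1/(2-\nu K/2)\ge1/2$ [17, Prop. 2.4]. The proximal map is non-expansive, so one may take $e=\nu e_{\rm g}/\alpha$ and $\delta=\nu d_{\rm g}/\alpha$. Then $\varrho=\alpha r_\delta$ and $x_t-\mathsf F_t(x_t)=\alpha g_t$, and Theorem 2 applies. ∎

No regularity of the minimizers is required. For example, $f_t(x)=(-1)^td_{\rm g}x/2$ on $[-1,1]$, with $\varphi=0$, has $\sigma_t=2$ for every $d_{\rm g}>0$. The bound (2) is then uninformative, whereas $\varrho\to0$ as $e_{\rm g},d_{\rm g}\to0$.

### B. Undiscounted value iteration

For a finite decision process with substochastic transitions $p$ and time-varying costs $c_t$, let $[\mathsf T_t(x)]_i$ be the truncation to $[-M,M]$ of

$$\min_a\Big\{c_t(i,a)+\sum_jp(j\,|\,i,a)\,x_j\Big\}.$$

These maps are non-expansive on $[-M,M]^m$ in the maximum norm, but generally not in the Euclidean norm. Theorems 4 and 5(i) bound the truncated Bellman residual with $\delta_t\le\max_{i,a}|c_{t+1}(i,a)-c_t(i,a)|$. The constants do not depend on the number of states.

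## V. Illustrative Comparison

The table evaluates the leading terms of the limiting residual for $\alpha=1/2$, where $v=6$. Entries marked "rms" bound the root-mean-square residual, and the others bound $\limsup_t\|g_t\|$. Every formula in the last two columns is attained to first order.

| Regime | Bound (2), Euclidean | This paper, Euclidean | This paper, all norms |
|---|---|---|---|
| $\sigma=\delta=0$ | $\sqrt{8Me}$ (rms) | $\sqrt{4Me}$ | $\sqrt{32Me/3}$ |
| $e=0$, $\delta$ unrestricted | $\sqrt{16M\sigma}$ (rms) | $\sqrt{8M\sigma}$ (rms) | does not vanish with $\sigma$ |
| $e=0$, $\sigma$ unrestricted | does not vanish with $\delta$ | $(8M^2\delta)^{1/3}$ | $(12M^2\delta)^{1/3}$ |

In the last regime, passing from the Euclidean norm to the worst norm increases the residual only by the factor $(3/2)^{1/3}\approx1.14$.

## Appendix

### A. Proof of Theorem 1

The Euclidean identity

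$$\|(1-\alpha)a+\alpha b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha(1-\alpha)\|a-b\|^2 \tag{13}$$

and non-expansiveness give $\|\mathsf F_t(x_t)-x_t^\star\|^2\le\|x_t-x_t^\star\|^2-\beta_t\|g_t\|^2$. Since $\mathsf F_t(x_t)=x_{t+1}-\alpha_t\varepsilon_t$, it follows that

$$\beta_t\|g_t\|^2\le\|x_t-x_t^\star\|^2-\|x_{t+1}-x_t^\star\|^2+2\alpha_te_t\|x_{t+1}-x_t^\star\|.$$

Fix $\mu\in[0,1]$ and, in this proof only, replace $x_{T+1}^\star$ by $x_T^\star$. Let $E_t:=\|x_t-x_t^\star\|^2-(1+\mu)\|x_t^\star\|^2$ and $d_t:=x_{t+1}^\star-x_t^\star$. Expanding the squares,

$$E_{t+1}=\|x_{t+1}-x_t^\star\|^2-(1+\mu)\|x_t^\star\|^2-2\langle x_{t+1}+\mu x_t^\star,d_t\rangle-\mu\|d_t\|^2.$$

Therefore, for $t\le T$,

$$\beta_t\|g_t\|^2\le E_t-E_{t+1}+2\alpha_te_t\|x_{t+1}-x_t^\star\|+2\sigma_t\|x_{t+1}+\mu x_t^\star\|. \tag{14}$$

Moreover, $E_1-E_{T+1}\le\|x_1-x_1^\star\|^2+(1+\mu)(\|x_T^\star\|^2-\|x_1^\star\|^2)$. Summing (14) with $\mu=0$ proves (5).

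In the uniform setting, write $\langle x_{t+1},x_t^\star\rangle=-M^2c$ with $c\in[-1,1]$. The last two terms of (14) add up to at most

$$G(\mu,c):=2M\Big[\alpha e\sqrt{2+2c}+\sigma\sqrt{1+\mu^2-2\mu c}\Big].$$

The function $G$ is continuous and concave in $c$. It is convex in $\mu$ because $1+\mu^2-2\mu c=(\mu-c)^2+1-c^2$. For $c\ge0$, its minimum over $\mu$ is attained at $\mu=c$. For $c<0$, that minimum is at most $G(0,0)$. The minimax theorem thus gives

$$\min_\mu\max_cG=\max_c\min_\mu G=\beta r_\sigma^2.$$

Summing (14) with a minimizing $\mu$ proves (6). ∎

### B. Proof of Theorem 2

Set

$$\epsilon:=r/M\le\tfrac12,\qquad B:=q\epsilon r,\qquad \eta:=(B-e)/M,\qquad a:=\alpha(1+\eta).$$

The condition $r\ge r_\delta$ reads $\delta\le\alpha\epsilon(B-2e)/2$. Hence $B\ge2e$, and

$$q\epsilon^2/2\le\eta\le q\epsilon^2,\qquad \alpha\epsilon B/2+\delta\le\alpha\eta r. \tag{15}$$

In addition, $1-a\ge q(1-\alpha\epsilon^2)>0$, and

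$$\frac a{1-a}\le\frac\alpha q\Big(1+\frac{\epsilon^2}{1-\alpha\epsilon^2}\Big)\le\frac\alpha q(1+\epsilon). \tag{16}$$

Consider the shifted residual $p_t:=g_t+\eta x_t$ and the observed residual $h_t:=x_t-y_t$. They satisfy $\|p_t-h_t\|=\|\varepsilon_t+\eta x_t\|\le B$. From $x_{t+1}=x_t-\alpha h_t$ one gets

$$p_{t+1}=p_t-ah_t+\mathsf T_t(x_t)-\mathsf T_{t+1}(x_{t+1}),$$

so that $\|p_{t+1}\|\le\|p_t-ah_t\|+\alpha\|h_t\|+\delta$. By the Cauchy-Schwarz inequality,

$$\big(\|p_t-ah_t\|+a\|h_t\|\big)^2\le\frac{\|p_t-ah_t\|^2}{1-a}+a\|h_t\|^2=\|p_t\|^2+\frac a{1-a}\|p_t-h_t\|^2.$$

Using (16), $\alpha=a-\alpha\eta$, and $\|h_t\|\ge\|p_t\|-B$, we obtain $\|p_{t+1}\|\le\Psi(\|p_t\|)$, where

$$\Psi(\ell):=\sqrt{\ell^2+C}-\alpha\eta(\ell-B)+\delta,\qquad C:=(1+\epsilon)\alpha B^2/q.$$

Let $\theta:=(1+\epsilon)r$. Then $C/(2\theta)=\alpha\epsilon B/2$ and $\theta-B\ge r$, so (15) gives

$$\Psi(\theta)\le\theta+\alpha\epsilon B/2-\alpha\eta r+\delta\le\theta.$$

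Also, $\sqrt C=\sqrt{(1+\epsilon)\beta}\,\epsilon r\le r/2$ and $\alpha\eta B+\delta\le2\alpha\eta r\le r/8$, so $\Psi(0)\le\theta$. By convexity, $\Psi\le\theta$ on $[0,\theta]$. Since $\Psi'\le1-\alpha\eta$ everywhere,

$$(\|p_{t+1}\|-\theta)_+\le(1-\alpha\eta)(\|p_t\|-\theta)_+.$$

Finally, $\|p_t-g_t\|\le\eta M\le\epsilon r$, which also gives $(\|p_1\|-\theta)_+\le\|g_1\|$. Together with $\alpha\eta\ge\beta\epsilon^2/2$, this proves (8). ∎

### C. Proof of Theorem 3

Let $\mathcal D$ be the ball of radius $M$ centered at the origin, so that Assumption 2 holds. Each construction specifies a trajectory $x_t$ and sets $y_t:=x_t+(x_{t+1}-x_t)/\alpha$. It then provides maps with $\|\mathsf T_t(x_t)-y_t\|\le e$. Taking $\hat{\mathsf T}_t(x_t):=y_t$, and $\hat{\mathsf T}_t:=\mathsf T_t$ elsewhere, makes the trajectory a run of (1). Fix $\vartheta\in(0,1)$ and let $M':=\vartheta M$.

*(i)* Let $c$ be $\vartheta$ times a maximizer in (7). Put $\rho:=M'\sqrt{1-c^2}\ge M'\sqrt{1-\vartheta^2}$ and $r:=\vartheta r_\sigma$. The function maximized in (7) is concave and non-negative, so

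$$\beta r^2\le2\alpha eM'\sqrt{2+2c}+2\rho\sigma. \tag{17}$$

For small $r$, choose $u\in\mathbb C$ with $|u|=1$ and $|u-1|=\alpha r/\rho$. In $\mathbb C\times\mathbb R$, set

$$x_t:=(\rho u^t,\;M'c),\qquad x_t^\star:=\Big(-\frac{\sigma u^{t+1}}{u-1},\;-M'\Big).$$

Then $\|y_t-x_t\|=r$ and $x_{t+1}^\star-x_t^\star=(-\sigma u^{t+1},0)$. Both $\|x_t^\star\|$ and $R:=\|x_t-x_t^\star\|$ are independent of $t$. Since $\operatorname{Re}\frac u{u-1}=\frac12$,

$$R^2\ge\rho^2+M'^2(1+c)^2=M'^2(2+2c).$$

Furthermore, $\|x_{t+1}-x_t^\star\|^2=R^2+2\langle x_{t+1},x_{t+1}^\star-x_t^\star\rangle=R^2-2\rho\sigma$. By (13) and (17),

$$\|y_t-x_t^\star\|^2=R^2+(\beta r^2-2\rho\sigma)/\alpha\le(R+e)^2.$$

Hence there is $z_t$ with $\|z_t-y_t\|\le e$ and $\|z_t-x_t^\star\|\le R$. Because $e,\sigma=O(r^2)$, the points $x_t,x_t^\star,y_t,z_t$ have norm $M'+O(r)$, so they lie in $\mathcal D$ for small $r$. The map

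$$\mathsf T_t(x):=\operatorname{proj}_{\mathcal D}\Big(x_t^\star+\frac{\langle x_t-x_t^\star,\,x-x_t^\star\rangle}{R^2}(z_t-x_t^\star)\Big)$$

is non-expansive, fixes $x_t^\star$, and sends $x_t$ to $z_t$. Thus $\|g_t\|\ge\vartheta r_\sigma-O(r_\sigma^2)$.

*(ii)* Choose $u\in\mathbb C$ with $|u|=1$ and $|u-1|=\alpha r_0/M$, and set $x_t:=M'u^t$. Then $y_t=\lambda x_t$, where $\lambda:=1+(u-1)/\alpha$ satisfies

$$|\lambda-1|=r_0/M,\qquad|\lambda|^2=1+qr_0^2/M^2.$$

In particular, $y_t\in\mathcal D$ for small $r_0$. By the definition of $r_0$,

$$M'(|\lambda|-1)\le\frac{\vartheta qr_0^2}{2M}\le e+\min\Big\{\frac\delta{|u-1|},\frac{\vartheta\sigma}\alpha\Big\}.$$

Let $f:=(M'(|\lambda|-1)-e)_+$ and $w:=\lambda/|\lambda|$, and define

$$\mathsf T_t(x):=\operatorname{proj}_{\mathcal D}\big(w(x+fu^t)\big).$$

These maps are non-expansive, and $\delta_t\le f|u-1|\le\delta$. The error $|\mathsf T_t(x_t)-y_t|=M'(|\lambda|-1)-f$ is at most $e$ and is $O(r_0^2)$.

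Since $|w-\lambda|=O(r_0^2)$, one has $|1-w|=(1+o(1))r_0/M$. The point $x_t^\star:=wfu^t/(1-w)$ has modulus $O(r_0)$, so it lies in $\mathcal D$ and is fixed by $\mathsf T_t$. Its displacement is $f|u-1|/|1-w|=(1+o(1))\alpha f$, which is at most $\sigma$ for small $r_0$. Finally, $|g_t|\ge\vartheta r_0-O(r_0^2)$.

Both claims follow because $\vartheta<1$ is arbitrary. ∎

### D. Proof of Theorem 4

By shifting time, assume $s=1$. Put $y_0:=x_1$, $\alpha_0:=1$, $e_0:=0$, and $\pi_i^n:=\alpha_i\prod_{l=i+1}^n(1-\alpha_l)$. Two results of [7] are used.

First, by [7, Lemma 2.1], any sequences with $x_{t+1}=(1-\alpha_t)x_t+\alpha_ty_t$ and $y_0=x_1$ satisfy

$$x_{n+1}-x_{k+1}=\sum_{i=0}^k\sum_{j=k+1}^n\pi_i^k\pi_j^n\,(y_j-y_i),\qquad0\le k\le n. \tag{18}$$

Second, for $\kappa\ge0$, define $w_{-1,n}:=\kappa$ and

$$w_{k,n}:=\sum_{i=0}^k\sum_{j=k+1}^n\pi_i^k\pi_j^n\,(w_{i-1,j-1}+e_i+e_j),\qquad 0\le k\le n.$$

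Then [7, Prop. 2.3] states that

$$\frac{w_{t-1,t}}{\alpha_t}\le\kappa\,\psi(\tau_{1,t})+2\sum_{i=1}^{t-1}\alpha_ie_i\,\psi(\tau_{i+1,t})+e_t. \tag{19}$$

Take $\kappa=4M$, and note that $\|\mathsf T_j(x_j)-x_1\|\le\|x_j-x_j^\star\|+\|x_j^\star-x_1\|\le\kappa$.

The drift is absorbed by a scalar run of the same recursion. Let $V_t:=\sum_{i=1}^{t-1}\delta_i$, and define

$$a_1=b_0=0,\qquad b_t:=a_t+V_t,\qquad a_{t+1}:=(1-\alpha_t)a_t+\alpha_tb_t.$$

We show by induction on $n$ that

$$\|x_{n+1}-x_{k+1}\|\le w_{k,n}+a_{n+1}-a_{k+1},\qquad0\le k\le n. \tag{20}$$

The case $n=0$ is trivial. For $1\le i<j\le n$, the induction hypothesis gives

$$\|y_j-y_i\|\le\|x_j-x_i\|+V_j-V_i+e_i+e_j\le w_{i-1,j-1}+e_i+e_j+b_j-b_i.$$

The final bound also holds for $i=0$, because $\|y_j-y_0\|\le\kappa+e_j$ and $b_j\ge0$. Insert these bounds in (18). By (18) applied to the scalar run, the terms $b_j-b_i$ add up to exactly $a_{n+1}-a_{k+1}$. This proves (20).

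Since $a_{t+1}-a_t=\alpha_tV_t$,

$$\|g_t\|\le\frac{\|x_{t+1}-x_t\|}{\alpha_t}+e_t\le\frac{w_{t-1,t}}{\alpha_t}+V_t+e_t,$$

and (19) gives (9). ∎

### E. Proof of Theorem 5

*Step 1: A random time lag.* Let $U$ be uniform on $(0,1)$, and set $J:=\lfloor\log_qU\rfloor$ and $I:=\lfloor\log_q(1-U)\rfloor$. Each takes the value $i\ge0$ with probability $\alpha q^i$, and so has second moment $q(1+q)/\alpha^2$. Since $\mathbb P(I\ge i,J\ge j)=(q^i+q^j-1)_+$, formula (11) says that $v=\mathbb E(I-J)^2>0$.

For $k\ge1$, set $K_k:=0$ on the event $\{J\ge k\}=\{U\le q^k\}$. On its complement, set

$$I_k:=\Big\lfloor\log_q\frac{1-U}{1-q^k}\Big\rfloor,\qquad K_k:=k-J+I_k\ge1.$$

Then $\mathbb P(J<k,\,I_k=i)=(1-q^k)\alpha q^i$.

Suppose that $x_t=\sum_{i\ge0}\alpha q^iy_{t-1-i}$ for a two-sided sequence $y$ of at most linear growth. Then

$$x_{t+k}-x_t=\sum_{j=0}^{k-1}\alpha q^jy_{t+k-1-j}-(1-q^k)x_t=\mathbb E\big[(y_{t+k-1-J}-y_{t-1-I_k})\mathbf 1_{J<k}\big]. \tag{21}$$

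The two indices in the last expression differ by $K_k$. Taking $y_t=t$ shows that $\mathbb EK_k=k$. Moreover, $Z_k:=K_k-k$ satisfies $|Z_k|\le I+J$, and $Z_k\to I-J$ almost surely. By dominated convergence, $\mathbb EZ_k^2\to v$.

*Step 2: Comparison functions.* The function $\omega$ is concave, non-negative, and non-decreasing. Consequently,

$$|\omega(u)/\omega(k)-1|\le|u-k|/k,\qquad u\ge0,\ k\ge1. \tag{22}$$

In particular, $\omega(u)\le\omega(1)\max\{1,u\}$, so (12) forces $N\to\infty$ uniformly as $\omega(1)\to0$. Put $S:=\alpha r_\omega$. Since $S\ge2(N-1)\omega(1)/v$, one has $e\le\omega(1)=o(S)$.

For an integer $0\le L<N$, define

$$\phi_L(z):=\frac2v\int_L^N\min\{z,u\}\,\omega(u)\,du,\qquad z\ge0.$$

This function is concave and non-decreasing, vanishes at $0$, is constant on $[N,\infty)$, and is at most $2M$. In addition,

$$\phi_0(N)=2M,\qquad\phi_0(1)\le S,\qquad\phi_L(1)\ge(1-L/N)S\quad\text{for }L\ge1. \tag{23}$$

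Taylor's formula and $\mathbb EZ_k=0$ give

$$D_L(k):=\phi_L(k)-\mathbb E\phi_L(K_k)=\frac2v\,\mathbb E\int_k^{K_k}(K_k-u)\,\omega(u)\mathbf 1_{[L,N]}(u)\,du\ge0.$$

Fix $\vartheta\in(0,1)$. We claim that there is an integer $L\ge1$, depending only on $\alpha$ and $\vartheta$, such that whenever $N>L$,

$$D_0(k)>\vartheta\,\omega(k)\quad\text{for }L\le k\le N-L, \tag{24}$$

$$D_L(k)\le\omega(k)/\vartheta\quad\text{for all }k\ge1. \tag{25}$$

For $k$ as in (24), restrict the expectation to $|Z_k|\le L$ and use (22). This gives

$$\frac{D_0(k)}{\omega(k)}\ge\frac1v\,\mathbb E\big[Z_k^2(1-|Z_k|/L)_+\big]\ge\frac{\mathbb EZ_k^2-\mathbb E(I+J)^3/L}{v}.$$

For large $L$, the last expression exceeds $\vartheta$ for all $k\ge L$. For (25), use (22) to obtain

$$\frac{D_L(k)}{\omega(k)}\le\frac1v\,\mathbb E\big[Z_k^2(1+|Z_k|/k)\mathbf 1_{k+|Z_k|\ge L}\big].$$

Without the indicator, the right-hand side tends to $1$ as $k\to\infty$. This settles all $k\ge k_0$, for some $k_0$ independent of $L$. For each of the finitely many $k<k_0$, the right-hand side tends to $0$ as $L\to\infty$. The claim follows.

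From now on, let $\omega(1)$ be small enough that $1-L/N\ge\vartheta$.

*Step 3: Upper bound.* Given a run of (1), set $y_t:=x_1$ for $t\le0$. The sequence $y$ is bounded, and (21) holds for $t\ge1$. Let

$$d_k:=\limsup_{t\to\infty}\|x_{t+k}-x_t\|\le2M,$$

so that $d_0=0$. For $s,t\ge1$, one has $\|y_s-y_t\|\le\|x_s-x_t\|+\omega(|s-t|)$. Applying the reverse Fatou lemma to (21), and then Jensen's inequality, gives

$$d_k\le\mathbb E\,d_{K_k}+\mathbb E\,\omega(K_k)\le\mathbb E\,d_{K_k}+\omega(k). \tag{26}$$

Define $\chi(0):=0$ and $\chi(k):=\phi_0(k)/\vartheta+q^{-L}\omega(L)$ for $k\ge1$. Since $\mathbb P(K_k=0)=q^k$,

$$\chi(k)-\mathbb E\chi(K_k)=D_0(k)/\vartheta+q^{k-L}\omega(L)>\omega(k),\qquad1\le k\le N-L. \tag{27}$$

Indeed, the second term suffices for $k<L$, and (24) covers the remaining values. For $k>N-L$, concavity and monotonicity give $\chi(k)\ge2M(1-L/N)/\vartheta\ge d_k$.

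If $d_k-\chi(k)$ were positive for some $k$, its maximum would therefore be attained at some $1\le k\le N-L$. At that $k$, (26) and (27) would give $d_k-\chi(k)<\mathbb E[d_{K_k}-\chi(K_k)]$, contradicting maximality. Hence

$$d_1\le\chi(1)\le S/\vartheta+Lq^{-L}\omega(1)=(1/\vartheta+o(1))S.$$

Since $\limsup_t\|g_t\|\le d_1/\alpha+e$ and $\vartheta<1$ is arbitrary, (i) follows.

*Step 4: A periodic trajectory.* Let $\gamma:=\vartheta^2\phi_L$. By concavity, $\gamma(|s-t|)$ is a metric on $\mathbb Z$, and its diameter is $\gamma(N)\le2M$. Call $f:\mathbb Z\to[-M,M]$ *admissible* if it is $1$-Lipschitz for this metric. Every real-valued $1$-Lipschitz function becomes admissible after a constant is added. Define

$$\Lambda_{t,k}(f):=\mathbb E\big[(f(t+k-1-J)-f(t-1-I_k))\mathbf 1_{J<k}\big].$$

The Kantorovich-Rubinstein theorem [18, Th. 1.14] states that, for two probability measures on a bounded Polish metric space, the supremum of the difference of the integrals of a $1$-Lipschitz function equals the least expected distance over all couplings. After rescaling, it applies to the laws of the two indices on $\{J<k\}$, each of mass $1-q^k$. The supremum is attained, because the admissible functions are compact under pointwise convergence.

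The coupling of Step 1 is optimal for this transport problem. To see this, note that the cost $(i,j)\mapsto\gamma(k-j+i)$ has mixed differences $2\gamma(n)-\gamma(n-1)-\gamma(n+1)\ge0$, where $n=k-j+i$. Summing by parts, the cost of any coupling is a term fixed by the marginals, plus a non-negative combination of its joint upper tails. In Step 1, the events $\{I_k\ge i\}$ and $\{j\le J<k\}$ are intervals at opposite ends of $(q^k,1)$, so each joint tail is as small as the marginals allow. Therefore,

$$\max_{f\text{ admissible}}\Lambda_{t,k}(f)=\mathbb E\,\gamma(K_k)\ge\gamma(k)-\vartheta\,\omega(k), \tag{28}$$

where the inequality follows from (25).

Choose a multiple $P$ of $4$ with $P\ge4N$ and $2Mq^{P/4}\le(1-\vartheta)\omega(1)$. The $P$-periodic admissible functions form a polytope, with vertices $f^1,\dots,f^m$. In $(\mathbb R^m,\|\cdot\|_\infty)$, with $\mathcal D=[-M,M]^m$, set

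$$y_t:=(f^1(t),\dots,f^m(t)),\qquad x_t:=\sum_{i\ge0}\alpha q^iy_{t-1-i},\qquad t\in\mathbb Z.$$

Both sequences are $P$-periodic and lie in $\mathcal D$, and $x_{t+1}=qx_t+\alpha y_t$. The constant function $M$ is a vertex, so $\|x_t\|=M$.

Fix $t$ and $1\le k\le P/2$. Restrict a maximizer in (28) to $W:=\{t-P/4,\dots,t+k-1\}$, and repeat it periodically on $W+P\mathbb Z$. Distinct copies of $W$ are more than $N$ apart, so the resulting function $f$ is still $1$-Lipschitz. Its McShane extension [19],

$$n\mapsto\inf_{s\in W+P\mathbb Z}\big[f(s)+\gamma(|n-s|)\big],$$

truncated above at $M$, is periodic and admissible, and it agrees with the maximizer on $W$. This replacement changes $\Lambda_{t,k}$ only through the event $\{I_k\ge P/4\}$, and hence by at most $2Mq^{P/4}$.

A linear functional on a polytope attains its maximum at a vertex. Thus (21) and (28) give

$$\|x_{t+k}-x_t\|\ge\gamma(k)-\omega(k),\qquad1\le k\le P/2. \tag{29}$$

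On the other hand, $\|y_{t+k}-y_t\|\le\gamma(k)$. By periodicity and the monotonicity of $\Delta$,

$$\|y_s-y_t\|\le\|x_s-x_t\|+2e+\Delta(|s-t|)\qquad\text{for all }s,t\in\mathbb Z. \tag{30}$$

*Step 5: The maps.* For $x\in\mathcal D$, let the $l$-th coordinate of $\mathsf T_t(x)$ be the truncation to $[-\|x\|,\|x\|]$ of

$$e+\inf_{s\in\mathbb Z}\big[f^l(s)+\|x-x_s\|+\Delta(|t-s|)\big].$$

Each coordinate is the median of three $1$-Lipschitz functions of $x$. Hence $\mathsf T_t$ is a non-expansive self-map of $\mathcal D$, and $\mathsf T_t(0)=0$. Condition (10) holds because $\Delta$ is subadditive and non-decreasing.

At $x=x_t$, the infimum lies in $[f^l(t)-2e,\,f^l(t)]$, by (30) and the choice $s=t$. The truncation interval is then $[-M,M]$, which contains $f^l(t)$. It follows that $\|\mathsf T_t(x_t)-y_t\|\le e$.

Set $\hat{\mathsf T}_t(x_t):=y_t$, and $\hat{\mathsf T}_t:=\mathsf T_t$ elsewhere. Then Assumptions 1 and 2 hold, and $(x_t)_{t\ge1}$ is a run of (1). By (23) and (29), for every $t$,

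$$\|g_t\|\ge\frac{\gamma(1)-\omega(1)}\alpha-e\ge(\vartheta^2-o(1))\,r_\omega.$$

Since $\vartheta<1$ is arbitrary, (ii) follows. ∎
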